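\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\uU}{\underline{U}}
\newcommand{\de}{\mathrm{d}}

\title{A Finite-Dimensional Approach to the Near-Optimality\\
of Quantized Transformer Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
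\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Akman, Saldi and
Y\"uksel that optimal weights for their triply quantized Transformer model are
near-optimal for the original training problem. We observe that the measure
quantizer alters only the data and is idle at every layer. Consequently, the
exact and the quantized costs of a sample are the values of a single function
of finitely many real variables at two nearby points. This function is
Lipschitz, being a composition of locally Lipschitz maps on a compact set, and
the theorem follows. The proof needs no stability theory for the flow of
measures, no intermediate model, and no error recursion. It also removes two of
the three original assumptions and bounds the optimality gap by a constant
multiple of $1/\min\{\ell,n,m\}$, where $\ell,n,m$ are the quantization levels.
\end{abstract}

\section{Introduction}
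A Transformer \citep{vaswani2017} updates a sequence of tokens by feed-forward
and self-attention operations, and can be regarded as a system of interacting
particles \citep{geshkovski2025}. \citet{akman2026a} treat the weights as
controls shared by these particles, and lift the training problem to a Markov
decision process (MDP) on probability measures. They then obtain a finite MDP
by quantizing the states, the measures and the actions. Their main guarantee,
the theorem that closes their Section~4, says that weights which are optimal
for the finite MDP are near-optimal for the unquantized problem.

Their proof works in the space of measures. It first establishes Wasserstein
Lipschitz estimates for the attention map and for the lifted flow, together
with Wasserstein error bounds for two quantizers. It then introduces a partly
quantized model, splits the optimality gap into four terms, and bounds these by
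two recursions over the layers and a modulus of continuity.

In this paper, we return to the particles instead. If all masses of a measure
are multiples of $1/\ell$, then so are the masses of its image under any map.
Hence masses are rounded only once, and the quantized model is the original
$N$-particle system with slightly different masses and a small displacement at
each layer. We make these masses and displacements into independent variables.
The theorem then reduces to the regularity of one explicit function on a
compact subset of a Euclidean space.

\subsection{Related Work}
The model and the statement are due to \citet{akman2026a}. The tools we use are
classical, and our contribution is the reduction just described.
\medskip

\noindent\textbf{Quantized training of Transformers.}
The closest work is the original proof \citep[Appendices~A and~C]{akman2026a},
and we know of no simpler one in the literature. \citet{akman2026b} build on
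the same Lipschitz estimate for the lifted flow to obtain generalization
bounds, and \citet{akman2026c} apply the theorem to token prediction. Steps~2
and~3 of the original proof treat the state-quantized flow as Lipschitz and its
cost as continuous, although the state quantizer has jumps. Our argument
requires neither property.
\medskip

\noindent\textbf{Finite approximations of MDPs.}
A general theory is given by \citet{saldi2018}. For mean-field control,
\citet{bayraktar2022} use empirical measures on a finite grid as states and
prove regret bounds under Wasserstein Lipschitz hypotheses. The final step of
our proof, from uniformly close costs to near-optimal minimizers, is standard.
\medskip

\noindent\textbf{Regularity of attention and rounding errors.}
Lipschitz estimates for attention as a map on measures are proved by
\citet{vuckovic2021} and \citet{castin2024}. The latter also consider attention
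on finitely many tokens with unequal masses, as we do. Viewing a rounded
computation as an exact one with perturbed data is the idea of backward error
analysis \citep{wilkinson1963}; see \citet{budzinskiy2025} for a floating-point
error analysis of Transformers. No result from these works is needed below.

\subsection{Contributions}
\begin{itemize}
\item[(i)] \textbf{A short, self-contained proof.} Near-optimality
(Theorem~\ref{thm:main}) follows from the Lipschitz property of one function
(Proposition~\ref{prop:lip}) and an exact identity
(Proposition~\ref{prop:rep}). The whole argument occupies
Appendices~\ref{app:aux} and~\ref{proof:lip}--\ref{proof:main}.
\item[(ii)] \textbf{Fewer assumptions and a rate.} The three quantization
levels may grow independently, the positional penalty $\lambda>0$ is arbitrary,
and the gap is $O(1/\min\{\ell,n,m\})$ uniformly over data sets.
\item[(iii)] \textbf{Existence and robustness.} The existence and robustness
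theorems of \citet{akman2026a} follow from the same function
(Corollary~\ref{cor:robust}).
\end{itemize}

\subsection{Conventions and Notation}
We write $\cP(\Omega)$ for the Borel probability measures on $\Omega$, and
$g_\#\mu$ for the push-forward of $\mu$ by $g$.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$\cN,\ \cK,\ \cT$ & $\{1,\dots,N\}$, $\{1,\dots,K\}$, $\{0,\dots,T-1\}$
 (tokens, samples, layers)\\
$\Delta$ & the probability vectors in $\RR^N$\\
$u$ & the uniform vector $(1/N,\dots,1/N)\in\Delta$\\
$[w,z]$ & the measure $\sum_{i\in\cN}w_i\delta_{z^i}$, for $w\in\Delta$ and
 $z=(z^1,\dots,z^N)$\\
$\|\cdot\|$, $B$ & a fixed norm on $\RR^{d_p+d}$, and its closed unit ball\\
\bottomrule
\end{tabular}
\end{center}

\section{The Lifted Training Problem and Its Triple Quantization}
In this section, we recall the two control problems of \citet{akman2026a} that
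are to be compared.

\subsection{Transformer dynamics and cost functional}
Let $S\subset\RR^d$ be compact, let $\mathbf P:\RR^d\to S$ be Lipschitz, and
let $p_1,\dots,p_N\in\RR^{d_p}$ be distinct positional encodings. Tokens live
in $\XX:=\{p_1,\dots,p_N\}\times S$. The weights of one layer form a tuple
$U=(\mathsf W,\mathsf A,\mathsf b,\mathsf Q,\mathsf K,\mathsf V)$ of matrices
of compatible sizes. It is chosen from a set $\UU$, which carries the Frobenius
norm $\|\cdot\|_\UU$. Fix an activation function $\sigma$ and a constant
$\beta$. A layer sends a token $x=(p,s)$ with context $\mu$ to
\begin{equation}\label{eq:f}
f(x,U,\mu):=\left(p,\ \mathbf P\left(s+\mathsf W\sigma(\mathsf Ax+\mathsf b)
+\frac{\int\mu(\de z)\exp(\beta\langle\mathsf Qx,\mathsf Kz\rangle)\,\mathsf Vz}
      {\int\mu(\de z)\exp(\beta\langle\mathsf Qx,\mathsf Kz\rangle)}
\right)\right).
\end{equation}
This formula makes sense for every $x\in\RR^{d_p+d}$ and every compactly
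supported $\mu\in\cP(\RR^{d_p+d})$. Its value lies in $\XX$ whenever $x\in\XX$.
The lifted flow is $\Phi(\mu,U):=f(\cdot,U,\mu)_\#\mu$.

\begin{assume}\label{assume}
The set $\UU$ is compact, and the activation $\sigma$ is Lipschitz.
\end{assume}

A data set consists of inputs $x^k\in\XX^N$ and labels $y^k\in\XX^N$,
$k\in\cK$, whose $i$th components have position $p_i$. Fix $\lambda>0$, and let
$W_{2,\lambda}$ be the $2$-Wasserstein distance for the norm given by
$\|(p,s)\|_{2,\lambda}^2:=\|s\|_2^2+\lambda\|p\|_2^2$. The cost of a weight
trajectory $\uU=(U_t)_{t\in\cT}\in\UU^T$ is
\[
V(\uU):=\frac1K\sum_{k=1}^K W_{2,\lambda}(\mu_T^k,\nu^k)^2,
\]
where $\mu_0^k:=[u,x^k]$, $\mu_{t+1}^k:=\Phi(\mu_t^k,U_t)$ and
$\nu^k:=[u,y^k]$. If
\begin{equation}\label{eq:lambda}
\lambda\min_{i\ne j}\|p_i-p_j\|_2^2>\operatorname{diam}(S)^2,
\end{equation}
then the label nearest to each output token is the one in the same position, so
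that $V$ is the usual mean squared training error.

An admissible policy $\underline\gamma\in\Gamma$ chooses each $U_t$ as a
function of the history. Since the data are fixed and the dynamics are
deterministic, a policy produces a single weight trajectory and has the cost of
that trajectory. Conversely, every trajectory is produced by a policy made of
constant maps. Thus
\begin{equation}\label{eq:open}
\inf_{\underline\gamma\in\Gamma}V(\underline\gamma)=\inf_{\uU\in\UU^T}V(\uU).
\end{equation}

\subsection{The triply quantized model}
Given $\ell,n,m\in\NN$, the three quantizations are as follows.
\begin{itemize}
\item \textbf{States.} $Q_n$ is a nearest neighbor map from $\XX$ to a finite
set $\XX_n\subseteq\XX$, with $\|Q_n(x)-x\|\le1/n$ for all $x\in\XX$. It acts
on tuples componentwise.
\item \textbf{Actions.} $\UU_m\subseteq\UU$ is finite, and every point of $\UU$
is within $1/m$ of a point of $\UU_m$.
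\item \textbf{Measures.} Call a measure in $\cP(\XX_n)$ an \emph{$\ell$-type}
if all its masses are multiples of $1/\ell$. The quantizer $R_\ell$ of
\citet[Algorithm~1]{reznik2011} sends $\mu\in\cP(\XX_n)$ to the following
$\ell$-type. For $a\in\XX_n$, put $r_a:=\lfloor\ell\mu(a)+1/2\rfloor$ and
$\eta_a:=r_a-\ell\mu(a)$, and let $D:=\sum_a\eta_a=\sum_a r_a-\ell$. If $D>0$,
subtract one from the $D$ integers $r_a$ with the largest $\eta_a$. If $D<0$,
add one to the $|D|$ integers $r_a$ with the smallest $\eta_a$. Then divide by
$\ell$.
\end{itemize}
The finite model $\mathsf{MDP}^{(\ell,n,m)}$ has action space $\UU_m$, and its
data, dynamics and cost are
\begin{gather}
\hat\mu_0^k:=R_\ell\big([u,Q_n(x^k)]\big),\qquad
\hat\nu^k:=R_\ell\big([u,Q_n(y^k)]\big),\notag\\
\hat\mu_{t+1}^k:=R_\ell\big((Q_n)_\#\Phi(\hat\mu_t^k,U_t)\big),
\label{eq:qflow}\\
\hat V(\uU):=\frac1K\sum_{k=1}^K W_{2,\lambda}(\hat\mu_T^k,\hat\nu^k)^2.\notag
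\end{gather}
This is the model (N3) of \citet[Appendix~C.2]{akman2026a}, with the projection
of the labels onto $\XX_n$ written out as in \citet{akman2026b}. By the
reasoning that gave \eqref{eq:open}, its optimal controls are exactly the
minimizers of $\hat V$ on the finite set $\UU_m^T$.

\section{Near-Optimality via a Perturbed Particle System}\label{sec:main}
In this section, we (i) define a particle system with variable masses and
displacements, (ii) identify both models as instances of it, and (iii) deduce
near-optimality.

\begin{definition}\label{def:F}
Let $\Theta:=\UU^T\times\XX^N\times\XX^N\times\Delta\times\Delta\times B^{NT}$.
For $\theta=(\uU,x,y,w,v,e)\in\Theta$, set $z_0:=x$ and
\begin{equation}\label{eq:z}
z_{t+1}^i:=f\big(z_t^i,U_t,[w,z_t]\big)+e_t^i,\qquad i\in\cN,\ t\in\cT.
\end{equation}
The \emph{perturbed cost} is
$F(\theta):=W_{2,\lambda}\big([w,z_T],[v,y]\big)^2$.
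\end{definition}

The particles in \eqref{eq:z} may leave $\XX$, which is harmless because
\eqref{eq:f} is defined on the whole space. We measure distance in $\Theta$ by
the largest difference among the components $U_t,x^i,y^i,w_i,v_i,e_t^i$, each
in its own norm. Neither $\Theta$ nor $F$ involves the data or the quantizers.

\begin{proposition}\label{prop:lip}
Under Assumption~\ref{assume}, $F$ is $L$-Lipschitz on $\Theta$ for some
$L<\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:lip}.
\end{proof}

A push-forward moves atoms and keeps their masses. Hence uniform masses and
zero displacements give the original model:
\begin{equation}\label{eq:exact}
W_{2,\lambda}(\mu_T^k,\nu^k)^2=F(\uU,x^k,y^k,u,u,0).
\end{equation}
The quantized model is obtained at a nearby point.

\begin{proposition}\label{prop:rep}
For every $k\in\cK$ and $\uU\in\UU_m^T$, there are $w,v\in\Delta$ and
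$e\in B^{NT}$ such that
\begin{equation}\label{eq:rep}
W_{2,\lambda}(\hat\mu_T^k,\hat\nu^k)^2=F\big(\uU,Q_n(x^k),Q_n(y^k),w,v,e\big),
\end{equation}
with $|w_i-1/N|\le1/\ell$, $|v_i-1/N|\le1/\ell$ and $\|e_t^i\|\le1/n$ for all
$i\in\cN$ and $t\in\cT$.
\end{proposition}
\begin{proof}
See Appendix~\ref{proof:rep}.
\end{proof}

The displacements $e$ may depend discontinuously on $\uU$, but only their size
matters. Comparing \eqref{eq:exact} with \eqref{eq:rep} gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{assume} hold, and let $L$ be as in
Proposition~\ref{prop:lip}. For every data set, all $\ell,n,m\in\NN$, and every
optimal control $\uU^*\in\UU_m^T$ of $\mathsf{MDP}^{(\ell,n,m)}$,
\[
V(\uU^*)\le\inf_{\underline\gamma\in\Gamma}V(\underline\gamma)
+\varepsilon_{\ell,n,m},\qquad
\varepsilon_{\ell,n,m}:=\frac{2L}{\min\{\ell,n,m\}}.
\]
\end{theorem}
\begin{proof}
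See Appendix~\ref{proof:main}.
\end{proof}

The theorem of \citet{akman2026a} asserts this inequality for some
$\varepsilon_{\ell,n,m}\to0$, assuming in addition \eqref{eq:lambda} and that
$\ell$ is of order $n^{d+1}$. It is therefore contained in
Theorem~\ref{thm:main}.

After defining $R_\ell$ by Reznik's algorithm, \citet{akman2026a} also describe
it as selecting a $W_{2,\lambda}$-nearest $\ell$-type. The two rules need not
agree, since the second may place mass at an intermediate grid point. The
result holds for that rule as well.

\begin{corollary}\label{cor:nearest}
Theorem~\ref{thm:main} remains true, with a different constant $L$, if
$R_\ell(\mu)$ is instead any $\ell$-type that is nearest to $\mu$ in
$W_{2,\lambda}$.
\end{corollary}
\begin{proof}
See Appendix~\ref{proof:nearest}.
\end{proof}

\section{Existence of Optimal Weights and Robustness to Training Data}
\label{sec:robust}
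In this section, we recover two further theorems of \citet{akman2026a} from
Proposition~\ref{prop:lip}. For a law $\PP\in\cP(\cP(\XX)^2)$ of input--label
pairs, let
\[
V(\PP,\uU):=\int\PP(\de\mu_0,\de\nu)\,W_{2,\lambda}(\mu_T,\nu)^2,
\qquad\text{where }\mu_{t+1}=\Phi(\mu_t,U_t).
\]
This equals $V(\uU)$ when $\PP$ is the empirical law
$\frac1K\sum_k\delta_{(\mu_0^k,\nu^k)}$ of the data set.

\begin{corollary}\label{cor:robust}
Let Assumption~\ref{assume} hold.
\begin{itemize}
\item[(i)] For every data set, some deterministic Markov policy attains
$\inf_{\underline\gamma\in\Gamma}V(\underline\gamma)$.
\item[(ii)] Suppose that the empirical laws $\PP_r$ of a sequence of data sets
converge weak$^*$ to $\PP$, and that $\uU_r^*$ minimizes $V(\PP_r,\cdot)$. Then
$V(\PP,\uU_r^*)\to\min V(\PP,\cdot)$. Moreover, $(\uU_r^*)$ has limit points,
and each of them minimizes $V(\PP,\cdot)$.
\end{itemize}
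\end{corollary}
\begin{proof}
See Appendix~\ref{proof:robust}.
\end{proof}

\section{Conclusion}
In this paper, we showed that quantizing the states, the measures and the
actions amounts to slightly moving the argument of one finite-dimensional
Lipschitz function. This gave near-optimality with a rate and without any
relation between the three levels. It also showed that the measure quantizer
can be deleted from the recursion \eqref{eq:qflow} without changing the model.

\subsection{Limitations}
\noindent\textit{The constant.} We do not compute $L$. It is independent of the
data, the sample size and the grids, but it may depend on $N$ and may grow
exponentially with $T$.
\smallskip

\noindent\textit{Scope.} As in the original theorem, the sequence length is
fixed, and the proof relies on this. Corollary~\ref{cor:robust}(i) concerns a
given data set and does not construct a feedback law that is optimal from all
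initial measures at once. We do not address the computational cost of solving
the finite model.

\appendix

\section{Auxiliary Results}\label{app:aux}
We need only one property of the measure quantizer.

\begin{lemma}[{cf.\ \citealp[Proposition~2]{reznik2011}}]\label{lem:round}
The map $R_\ell$ changes each mass by less than $1/\ell$. In particular, it
leaves unchanged every mass that is a multiple of $1/\ell$, including zero.
\end{lemma}
\begin{proof}
The errors $\eta_a$ have modulus at most $1/2$ and sum to $D$. So at least
$2|D|$ of them are nonzero and have the sign of $D$, and the algorithm adjusts
only entries of this kind. An adjusted error has modulus $1-|\eta_a|<1$. The
second claim follows because two multiples of $1/\ell$ at distance less than
$1/\ell$ are equal.
\end{proof}

\section{Proofs of the Results in Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:lip}}\label{proof:lip}
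The attention term in $f(z^i,U,[w,z])$ is
\[
\frac{\sum_jw_j\exp(\beta\langle\mathsf Qz^i,\mathsf Kz^j\rangle)\,\mathsf Vz^j}
     {\sum_jw_j\exp(\beta\langle\mathsf Qz^i,\mathsf Kz^j\rangle)}.
\]
It is smooth in $(U,w,z)$, since its denominator is positive for all
$w\in\Delta$. As $\sigma$ and $\mathbf P$ are Lipschitz, each step of
\eqref{eq:z} is locally Lipschitz in $(U_t,w,z_t,e_t)$.

Next, $W_{2,\lambda}([w,z],[v,y])^2$ is the minimum of
$\sum_{i,j}\pi_{ij}c_{ij}$ over nonnegative matrices $\pi$ with row sums $w$
and column sums $v$, where $c_{ij}:=\|z^i-y^j\|_{2,\lambda}^2$ is a polynomial
in $(z,y)$. Replacing $c$ by $c'$ changes this minimum by at most
$\max_{i,j}|c_{ij}-c'_{ij}|$. Replacing $w$ by $w'$ changes it by at most
$\|w-w'\|_1\max_{i,j}c_{ij}$. Indeed, a feasible matrix for either vector
becomes feasible for the other when the surplus of its rows, of total mass at
most $\|w-w'\|_1$, is moved within columns to the rows in deficit. The same
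holds for $v$. So the terminal cost is locally Lipschitz in $(w,z,v,y)$.

By composition, $F$ is locally Lipschitz, and hence Lipschitz because $\Theta$
is compact. (Cover $\Theta$ by finitely many relatively open sets on which $F$
is Lipschitz, with Lebesgue number $r$. Two points at distance less than $r$
lie in one of these sets. For any other pair, the difference quotient is at
most $2\max|F|/r$.)\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:rep}}\label{proof:rep}
Put $z_0:=Q_n(x^k)$. By Lemma~\ref{lem:round}, $R_\ell$ creates no new atom, so
$\hat\mu_0^k=[w,z_0]$ with $|w_i-1/N|<1/\ell$. Here, if several $z_0^i$
coincide, we divide the rounded mass equally among them. In the same way,
$\hat\nu^k=[v,Q_n(y^k)]$ with $|v_i-1/N|<1/\ell$.

The measure $(Q_n)_\#\Phi(\hat\mu_t^k,U_t)$ is a push-forward of the
$\ell$-type $\hat\mu_t^k$, so its masses are sums of multiples of $1/\ell$. By
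Lemma~\ref{lem:round}, the map $R_\ell$ in \eqref{eq:qflow} leaves it
unchanged. Induction on $t$ now gives
\[
\hat\mu_t^k=[w,z_t],\qquad\text{where}\quad
z_{t+1}^i:=Q_n\big(f(z_t^i,U_t,[w,z_t])\big).
\]
This is \eqref{eq:z} with $e_t^i:=z_{t+1}^i-f(z_t^i,U_t,[w,z_t])$, and
$\|e_t^i\|\le1/n$ by the definition of $Q_n$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}
Let $h:=1/\min\{\ell,n,m\}$. Suppose that $\uU\in\UU^T$ and $\uU'\in\UU_m^T$
satisfy $\max_t\|U_t-U_t'\|_\UU\le1/m$. For each $k$, the argument of $F$ in
\eqref{eq:exact} for $\uU$ is within $h$ of its argument in \eqref{eq:rep} for
$\uU'$. Applying Proposition~\ref{prop:lip} and averaging over $k$, we get
$|V(\uU)-\hat V(\uU')|\le Lh$.

Every $\uU\in\UU^T$ has such a neighbor $\uU'$, and $\uU^*$ is its own
neighbor. Since $\uU^*$ minimizes $\hat V$,
\[
V(\uU^*)\le\hat V(\uU^*)+Lh\le\hat V(\uU')+Lh\le V(\uU)+2Lh.
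\]
Take the infimum over $\uU$ and use \eqref{eq:open}.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:nearest}}\label{proof:nearest}
The new rule also fixes $\ell$-types, so only the rounding of the data needs
attention. Let $z\in\XX_n^N$, and write
$R_\ell([u,z])=\frac1\ell\sum_{j=1}^\ell\delta_{a^j}$. Choose an optimal
transport matrix $\pi\in\RR^{N\times\ell}$ between these two measures that is a
vertex of the feasible polytope. The marginal constraints have rank $N+\ell-1$,
so $\pi$ has at most that many nonzero entries. Every column has at least one,
and hence at most $N-1$ columns have more than one.

If the only nonzero entry of column $j$ is in row $i$, then $a^j=z^i$, since
otherwise moving $a^j$ to $z^i$ would give a strictly nearer $\ell$-type.
Therefore $R_\ell([u,z])$ consists of $\sum_iw_i\delta_{z^i}$, where
$0\le1/N-w_i\le(N-1)/\ell$, and at most $N-1$ further atoms of mass $1/\ell$.

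Now use Definition~\ref{def:F} and Proposition~\ref{prop:lip} with $2N$
particles in the same space $\XX$. Treat the further atoms as extra particles,
padding with particles of mass zero. Add the same extra particles to the
unquantized input and label with mass zero, which preserves \eqref{eq:exact}.
The proofs in Appendices~\ref{proof:rep} and~\ref{proof:main} then apply with
$N/\ell$ as the bound on the changes of mass and with $Nh$ in place of $h$.
\hfill$\blacksquare$

\section{Proofs of the Results in Section~\ref{sec:robust}}

\subsection{Proof of Corollary~\ref{cor:robust}}\label{proof:robust}
\noindent\textit{Proof of (i).} By \eqref{eq:exact} and
Proposition~\ref{prop:lip}, $V$ is continuous on the compact set $\UU^T$, so it
has a minimizer $\uU$. The constant maps $\gamma_t\equiv U_t$ form a
deterministic Markov policy, which is optimal by \eqref{eq:open}.
\smallskip

\noindent\textit{Proof of (ii).} Let $Z\subseteq\cP(\XX)^2$ be the image of
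$\XX^N\times\XX^N$ under the continuous map $q(x,y):=([u,x],[u,y])$. The set
$Z$ is compact and carries every $\PP_r$. Hence it carries $\PP$, and
$\PP_r\to\PP$ weak$^*$ as measures on $Z$.

The integrand defining $V(\cdot,\uU)$, composed with $q$, is the continuous
function $(x,y)\mapsto F(\uU,x,y,u,u,0)$. By compactness, $q$ is a quotient map
onto $Z$, so the integrand is continuous on $Z$. Thus
$V(\PP_r,\uU)\to V(\PP,\uU)$ for every $\uU$. All these functions of $\uU$ are
$L$-Lipschitz on the compact set $\UU^T$, so the convergence is uniform.
Consequently,
\[
0\le V(\PP,\uU_r^*)-\min V(\PP,\cdot)
\le2\sup_{\uU\in\UU^T}|V(\PP_r,\uU)-V(\PP,\uU)|\longrightarrow0.
\]
Limit points of $(\uU_r^*)$ exist by compactness, and they are minimizers by
the continuity of $V(\PP,\cdot)$.\hfill$\blacksquare$

\end{document}
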